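# A Short Proof of Interval Optimality in Multi-Vehicle Dispatching with Maximum or Cardinality Dispatch Times

Claude

*Autonomous unpublished manuscript*

When orders are released over time and leave a depot in batches, planning is easier if every batch can be taken to be an interval of consecutive orders. Erazo and Toriello (2024) showed that, for identical vehicles, this restriction preserves the minimum makespan for two classes of dispatch times: a setup plus the largest value of an order in the batch, and a setup plus a concave non-decreasing function of the batch's size. We give a simpler proof, in which one explicit reassignment rule handles both classes without preprocessing or iteration. The rule does not need concavity, and it allows different vehicles if their dispatch times are all non-decreasing functions of the batch's maximum, or all of its size. We also give a short proof of the same authors' result that two formulations for identical vehicles have equal linear relaxation bounds.

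*Key words:* batching; machine scheduling; same-day delivery; interval solutions

## 1. Introduction

In same-day delivery and in batch production, work arrives during the day and is cheaper to handle in groups. A planner must decide which orders travel together, on which vehicle, and when. With $n$ orders there are $2^n-1$ possible batches, but only $n(n+1)/2$ of them consist of consecutive orders. If these suffice, the problem has an integer programming formulation of polynomial size.

### 1.1. Problem Definition and Applications

In the Multi-Vehicle Submodular Dispatching Problem (MSMD) of Erazo and Toriello (2024), a fleet serves orders with release times, and a batch $S$ keeps its vehicle busy for $f(S)$ time units. The objective is the makespan, the time at which the last vehicle returns. Given a value $\tau_i>0$ for each order and a setup time $\tau_0\ge0$, three cases concern us:

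- $f(S)=\tau_0+\max_{i\in S}\tau_i$ models parallel-batch machines and deliveries along a half-line.
- $f(S)=\tau_0+g(|S|)$, with $g$ concave and non-decreasing, models average routing times in same-day delivery.
- $f(S)=\sum_{i\in S}\tau_i$ models serial machines.

The main structural theorem of that paper, its Theorem 5, states that interval batches are optimal in the first two cases and that singletons are optimal in the third.

### 1.2. Contributions and Organization

1. We prove this theorem in full, using one rule for both of the first two cases: *put order $i$ on the last dispatch such that this dispatch and the later ones together carry as much as orders $i,\dots,n$.* Here "as much" refers to the maximum in one case and to cardinality in the other.
2. We give a short proof of that paper's Theorem 1, which compares two linear relaxations for identical vehicles. An average replaces its iterative splitting procedure.

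Both theorems are due to Erazo and Toriello, and our proofs use no outside results. We do not revisit their complexity results or their set cover formulation.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 proves the interval theorem, Section 5 treats the relaxations, and Section 6 concludes. The appendix contains the proof for Section 5.

## 2. Literature Review

### 2.1. Same-Day Delivery

Stroh, Erera, and Toriello (2022) use concave dispatch times to design same-day delivery systems. Erazo and Toriello (2025) study first-in first-out solutions for one vehicle, and Erazo and Toriello (2024) extend the analysis to a fleet.

The latter proof, the closest to ours, is elementary but uses two different constructions. For the maximum, it first cites a reduction to instances with $\tau_1\ge\dots\ge\tau_n$. It then sorts the batches by smallest index and fills the gaps in each one in turn, deleting the absorbed orders from the remaining batches. For cardinality, it sorts the batches by largest index and refills them with consecutive orders. Our argument has a single construction, and needs neither the reduction nor the successive updates.

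### 2.2. Machine Scheduling

Each case of our rule has a precedent. For cardinality, it amounts to keeping batch sizes and start times and refilling in release order. Besides the proof just described, this idea appears in Hertrich et al. (2020, Lemma 2) for flow shops of batching machines.

For the maximum, it is well known that an order can accompany a later order of larger value at no cost. See Lee and Uzsoy (1999) for batch machines, and Archetti, Feillet, and Speranza (2015) for routing with release dates. Our rule incorporates this observation through the quantity $\max_{\ell\ge i}\tau_\ell$. What we add is one formula that covers both cases, together with a common proof.

### 2.3. Symmetric Linear Programs

Averaging over the symmetries of a linear program is a standard device (e.g. Bödi, Herr, and Joswig 2013). Erazo and Toriello (2024) use it for their set cover formulation in their Proposition 11, and they divide batches equally among vehicles in their Proposition 14. We observe that it also gives the harder direction of their Theorem 1.

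## 3. Model Formulation and Preliminaries

The orders $N=\{1,\dots,n\}$ have release times $0=r_1\le\dots\le r_n$, and $[i,j]$ denotes the *interval* $\{i,\dots,j\}$. Each vehicle $k\in M=\{1,\dots,m\}$ has a non-decreasing dispatch time function $f_k:2^N\to\mathbb R_+$ with $f_k(\varnothing)=0$. Formulas for dispatch times always refer to non-empty batches. Vehicles are *identical* if $f_k=f$ for all $k$. MSMD also assumes submodularity, which we never use.

A *dispatch* sends a vehicle $k$ out with a non-empty batch $B$ at a time $t$, and the vehicle returns at $t+f_k(B)$. A *solution* is a list of dispatches that meets three conditions:

- The batches partition $N$.
- No order departs before its release time.
- Each vehicle returns from one dispatch before, or when, it departs on the next.

An optimal solution exists: there are finitely many ways to form, assign and sequence batches, and for each it is best to depart as early as possible. An *interval solution* is one whose batches are all intervals. A function $f$ is *interval-solvable* if every instance with identical vehicles and dispatch time $f$ has an optimal interval solution.

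Erazo and Toriello (2024) additionally list each vehicle's batches by increasing largest index. This convention does not affect our statements. If a vehicle serves $S$ just before $S'$ and $\max S>\max S'$, both batches are available when $S$ departs, so they can be swapped within the same time span. Repeated swaps sort the batches without changing their contents or increasing the makespan.

## 4. Interval-Solvable Functions

**THEOREM 1** (Erazo and Toriello 2024, Theorem 5). *Let $\tau_0\ge0$, let $\tau_i>0$ for $i\in N$, and let $g$ be concave and non-decreasing with $g(0)=0$. The functions $f(S)=\tau_0+\max_{i\in S}\tau_i$ and $f(S)=\tau_0+g(|S|)$ are interval-solvable. For $f(S)=\sum_{i\in S}\tau_i$, some optimal solution uses only singleton batches.*

Define the *load* $\varphi$ to be one of the two functions
$$\varphi(S)=\max_{i\in S}\tau_i\qquad\text{or}\qquad\varphi(S)=|S|,$$
with $\varphi(\varnothing)=0$. Either one is non-decreasing and is positive on non-empty sets.

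**PROPOSITION 1.** *Fix one of these loads, and suppose $f_k(S)=g_k(\varphi(S))$ with $g_k$ non-decreasing, for every vehicle $k$. The orders of any solution can be reassigned among its dispatches to give an interval solution. Dispatches left empty are cancelled. Every other dispatch keeps its vehicle and departure time, and takes no longer than before.*

*Proof:* Number the dispatches of the whole fleet by departure time, $t_1\le\dots\le t_h$, and let $B_1,\dots,B_h$ be their batches. Write $T_j=B_j\cup\dots\cup B_h$, so that $T_1=N$, and set $T_{h+1}=\varnothing$. Assign order $i$ to dispatch
$$a(i)=\max\{\,j:\ \varphi(T_j)\ge\varphi([i,n])\,\}.$$
The index $j=1$ qualifies and $j=h+1$ does not, so $1\le a(i)\le h$.

*The new batches are intervals.* As $i$ increases, $\varphi([i,n])$ cannot increase, so $a(i)$ cannot decrease.

*No order departs too early.* Let $\ell$ be the first dispatch that originally carries an order of $[i,n]$. Then $t_\ell\ge r_i$. Also $[i,n]\subseteq T_\ell$, so $a(i)\ge\ell$ and hence $t_{a(i)}\ge r_i$.

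*No load increases.* Every order $i$ assigned to dispatch $j$ satisfies
$$\varphi(T_{j+1})<\varphi([i,n])\le\varphi(T_j).$$
For cardinality, the middle term is a different integer for each $i$, so there are at most $|T_j|-|T_{j+1}|=|B_j|$ such orders. For the maximum, $\varphi(T_{j+1})<\varphi(T_j)$ forces $\varphi(T_j)=\varphi(B_j)$, so $\tau_i\le\varphi([i,n])\le\varphi(B_j)$.

Since each $g_k$ is non-decreasing, no dispatch takes longer, and so no vehicle's dispatches overlap. ■

*Proof of Theorem 1:* For the first two functions, apply Proposition 1 to an optimal solution, with $g_k(v)=\tau_0+v$ and $g_k(v)=\tau_0+g(v)$ respectively. For the third, serve the orders of each batch one at a time, back to back, starting at the batch's departure time. They occupy the vehicle for exactly the same period. ■

As an illustration, take $\tau=(2,5,1,3,1,2)$ and the batches $\{2\},\{1,4\},\{3,5,6\}$, listed by departure time. Table 1 shows the result of the rule for each load.

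**Table 1** The reassignment rule on a six-order example.

| Load | $\varphi(T_j)$, $j=1,2,3$ | $\varphi([i,6])$, $i=1,\dots,6$ | New batches |
|---|---|---|---|
| Maximum | 5, 3, 2 | 5, 5, 3, 3, 2, 2 | $\{1,2\},\{3,4\},\{5,6\}$ |
| Cardinality | 6, 5, 3 | 6, 5, 4, 3, 2, 1 | $\{1\},\{2,3\},\{4,5,6\}$ |

Proposition 1 requires all vehicles to use the same load, and this cannot be dropped. Take three orders released at time zero with $\tau=(1,2,1)$, and two vehicles with $f_1(S)=\max_{i\in S}\tau_i$ and $f_2(S)=|S|$. The only way to achieve makespan 1 is to give $\{2\}$ to the second vehicle and the single batch $\{1,3\}$ to the first.

## 5. Linear Relaxations for Identical Vehicles

Now let the vehicles be identical, with any non-decreasing $f$. Let $\mathcal N_i$ be the collection of batches whose largest order is $i$. Below, $i$ ranges over $N$, $k$ over $M$, and $S$ over non-empty batches. The symbol $t_{n+1,k}$ stands for the makespan variable $z$, for every $k$.

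The first relaxation of Erazo and Toriello (2024) has a variable for each batch and vehicle:
$$
\begin{aligned}
\min_{x,t,z\ge0}\ z\quad\text{s.t.}\quad & t_{i,k}\ge r_i && \forall i,k &&\text{(1a)}\\
& t_{i+1,k}\ge t_{i,k}+\sum_{S\in\mathcal N_i}f(S)x_{S,k} && \forall i,k &&\text{(1b)}\\
& \sum_{k}\sum_{S\ni i}x_{S,k}=1 && \forall i. &&\text{(1c)}
\end{aligned}
$$
The second has one variable per batch, and distributes the work among vehicles with $w$ and $y$:
$$
\begin{aligned}
\min_{x,y,w,t,z\ge0}\ z\quad\text{s.t.}\quad & t_{i,k}\ge r_i && \forall i,k &&\text{(2a)}\\
& t_{i+1,k}\ge t_{i,k}+w_{i,k} && \forall i,k &&\text{(2b)}\\
& \sum_k w_{i,k}=\sum_{S\in\mathcal N_i}f(S)x_S && \forall i &&\text{(2c)}\\
& w_{i,k}\le f([1,i])\,y_{i,k} && \forall i,k &&\text{(2d)}\\
& \sum_k y_{i,k}\le1 && \forall i &&\text{(2e)}\\
& \sum_{S\ni i}x_S=1 && \forall i. &&\text{(2f)}
\end{aligned}
$$
The constraints already imply $x\le1$ and $y\le1$.

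**THEOREM 2** (Erazo and Toriello 2024, Theorem 1). *For identical vehicles, (1) and (2) have the same optimal value. An extreme point of either can be converted in polynomial time into a feasible solution of the other with the same $z$.*

The proof is in Appendix A. It also shows that the common value is that of (1) for a single vehicle with dispatch time $f/m$.

## 6. Conclusions

For dispatch times governed by a batch's maximum or by its size, interval optimality follows from comparing the load of the last orders with the load of the last dispatches. The rule's first two properties, interval batches and respect for release times, use only that the load is monotone and positive. Its specific form enters only in the third. A natural next question is which other loads pass that last step.

## Appendix A: Proof of Theorem 2

*Proof:* Given a feasible solution of (1), keep $t$ and $z$ and set
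$$x_S=\sum_k x_{S,k},\qquad w_{i,k}=\sum_{S\in\mathcal N_i}f(S)x_{S,k},\qquad y_{i,k}=\sum_{S\in\mathcal N_i}x_{S,k}.$$
This is the aggregation used by Erazo and Toriello (2024), with a more direct choice of $y$. Constraints (2a), (2b) and (2f) restate (1a), (1b) and (1c), and (2c) holds by definition. Every $S\in\mathcal N_i$ lies in $[1,i]$, which gives (2d) by monotonicity. Every such $S$ contains $i$, so (2e) follows from (1c).

Given a feasible solution of (2), keep $z$ and set
$$x_{S,k}=\frac{x_S}{m},\qquad t'_{i,k}=\frac1m\sum_{\ell\in M}t_{i,\ell}.$$
Averaging (2a) over the vehicles gives (1a) for $t'$. Averaging (2b) and substituting (2c) gives (1b). Finally, (2f) is (1c).

Both maps preserve $z$, so the optimal values agree. Each program has $O(mn)$ constraints besides non-negativity, so its extreme points have $O(mn)$ non-zero coordinates. Given these coordinates and an oracle for $f$, either map can be evaluated in polynomial time. ■
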